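# The price of taking the linear effect out: exact minimax bounds for estimation and model pursuit in the additive accelerated failure time model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Wang, Liu and Huang (2021) write each effect in the additive accelerated failure time (AFT) model as $x\phi(x)$ and state that $\phi$ can be estimated at the usual nonparametric rate. We show that no estimator achieves this for covariates on $[-1,1]$ and Hölder smoothness $p>1/2$, even at fixed distributions. We then find the exact limit for $p\ge1$. We assume bounded log survival times, independent censoring with sufficient follow-up, two-sided bounds on conditional densities, at most $n^{(2p-1)/(4p+2)}$ relevant covariates, and $\log d=o(n^{1/(2p+1)})$. If at most $s$ of the $d$ effects are nonlinear and $d/s\to\infty$, the minimax squared error, in probability, is asymptotic to a constant times $s\{\log(d/s)/n\}^r$. Here $r=(2p+1)/(2p+3)$ for Hölder classes and $r=p/(p+1)$ for Sobolev classes. We identify the constant, and we obtain the sharp threshold for recovering the set of nonlinear effects. For Sobolev classes both are given by the ground state energy of an oscillator, and for $p=1$ by Heisenberg's inequality.

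**Keywords** Additive AFT model · Model pursuit · Minimax lower bound · Exact constant · Uncertainty principle

**Mathematics Subject Classification** 62C20 · 62G08 · 62N01

## 1 Introduction

The additive AFT model expresses the mean of a log survival time as a sum of univariate effects. With many covariates, one wants to know which effects vanish, which are linear and which are nonlinear. This task is called model pursuit. Zhang et al. (2011) and Huang et al. (2012) approached it by adding a linear and a nonparametric term.

Liu et al. (2021) proposed the product form $g_j(x)=x\phi_j(x)$ instead, so that an effect is linear exactly when $\phi_j$ is constant. They combined this form with Kaplan–Meier weights and two concave penalties. Their Theorem 1, with the best number of knots, bounds the squared $L_2$ error for the nonconstant parts of the $\phi_j$ by $O_p(d^2n^{-2p/(2p+1)})$ when $d=o(n^{1/4})$. We ask what the best possible bound is.

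The answer is decided at the origin, where a change in $\phi_j$ barely changes the data. The origin cannot be avoided in their setting. Their normalization $E\{\delta g_j(X_j)\}=0$ places it inside the covariate range as soon as one effect is linear, and their simulations use $[-1,1]$.

Two lines of earlier work are close to this question. The first studies one regression function when the design density or a multiplier vanishes at a point. Gaïffas (2005) found pointwise rates, and Pensky (2013) and Antoniadis et al. (2014) showed that such a zero can govern the global $L_2$ rate. The minimax exponent for a single function belongs to that literature, and we do not claim it as new.

The second line studies sparse additive models without a singularity. Raskutti et al. (2012) obtained the rate $sn^{-2p/(2p+1)}+s\log(d/s)/n$. Yu et al. (2019) treated partially linear models, and Ferrere et al. (2026) treated unknown dependent designs in growing dimension. Sharp selection boundaries in Gaussian white noise are due to Ingster and Stepanova (2014) and Butucea and Stepanova (2017). To our knowledge, neither the rate nor any exact constant was known when a singularity and an unknown sparse structure occur together.

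We obtain three results. Firstly, the exponent $2p/(2p+1)$ is unattainable even at fixed distributions with $d=2$ (Theorem 1). Secondly, under Conditions (A1)–(A5) below, we find the minimax error with its exact constant when $d/s\to\infty$ (Theorem 2). These conditions allow dependent covariates, heteroscedastic errors, and unknown design and censoring laws. The factor $d^2$ is replaced by $s\{\log(d/s)\}^r$, so ignorance of the structure multiplies the nonparametric rate instead of adding to it. Finally, under the same conditions, we find the sharp threshold for model pursuit (Theorem 3).

Several tools are borrowed. The use of optimal recovery to find exact constants follows Donoho (1994) and Lepski and Tsybakov (2000), and the factor $2\log(d/s)$ goes back to Donoho et al. (1992). Our bias correction adapts ideas of Javanmard and Montanari (2014), Gregory et al. (2021) and Hirshberg and Wager (2021). The synthetic responses are of the type studied by Rubin and van der Laan (2007).

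Section 2 introduces the model and the constants, and Sect. 3 constructs the procedures. The theorems are stated in Sect. 4 and discussed in Sect. 5. The Appendix contains all proofs.

## 2 Model and extremal constants

Let $T\in[-\tau,\tau]$ and $C$ be the logarithms of the survival and censoring times, and let $\boldsymbol X\in[-1,1]^d$. We observe $n$ independent copies of $(Y,\delta,\boldsymbol X)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. The model is

$$T=\mu+\sum_{j=1}^d g_j(X_j)+\varepsilon,\qquad g_j(x)=x\phi_j(x),\qquad E(\varepsilon\mid\boldsymbol X)=0.$$

We include an intercept and do not impose a centring condition on the $g_j$. The criterion of Liu et al. (2021) also fits an intercept, since it centres the data. Put

$$\beta_j=\tfrac12\int_{-1}^1\phi_j,\qquad \tilde\phi_j=\phi_j-\beta_j,\qquad g_j^\circ=g_j-\tfrac12\int_{-1}^1g_j .$$

The nonlinear effects form the set $M_1=\{j:\tilde\phi_j\ne0\}$, and the linear effects form $M_2=\{j\notin M_1:\beta_j\ne0\}$. We write $\|\cdot\|$ for the Lebesgue $L_2$ norm and $\|\cdot\|_I$ for this norm on a set $I$. The loss is

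$$\mathcal L(\widehat{\boldsymbol\phi})=\sum_{j=1}^d\|\widehat\phi_j-\tilde\phi_j\|^2 .$$

Write $p=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$. Smoothness is measured by one of two seminorms.

- **Hölder case.** Here $p>1/2$, $[\phi]=\sup_{x\ne y}|\phi^{(k)}(x)-\phi^{(k)}(y)|/|x-y|^\alpha$, and $q=p+1/2$.
- **Sobolev case.** Here $p$ is a positive integer, $[\phi]=\|\phi^{(p)}\|$, and $q=p$.

In both cases $r=q/(q+1)$, which is smaller than $2p/(2p+1)$. The first constant is defined by functions on the whole line:

$$A=\sup\bigl\{\|\psi\|^2:\ [\psi]\le1,\ \ \|x\psi-a\|\le1\text{ for some }a\in\mathbb R\bigr\}.\tag{1}$$

The number $a$ appears because the intercept absorbs constants.

**Proposition 1** *In both cases $0<A<\infty$. In the Sobolev case,*

$$A=(p+1)\,p^{-p/(p+1)}/E_p,$$

*where $E_p$ is the lowest eigenvalue of $-d^2/dy^2+y^{2p}$ on $L_2(\mathbb R)$. The supremum is then attained with $a=0$.*

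The second constant describes censoring. Fix $0\le c_1<1/(2\tau)<c_2<\infty$, and let $\mathcal F$ be the set of laws on $[-\tau,\tau]$ with density between $c_1$ and $c_2$. Fix a continuous cumulative hazard $\Lambda_0$ on $(-\infty,\tau]$ with $\Lambda_0(\tau)<\infty$, and put $W_0=e^{\Lambda_0}$. Define

$$\sigma^2(F)=\mathrm{Var}_F\,T+\int_{-\infty}^\tau P_F(T>t)\,\mathrm{Var}_F(T\mid T>t)\,dW_0(t),\qquad V=\sup_{F\in\mathcal F}\sigma^2(F).$$

The quantity $\sigma^2(F)$ is the familiar asymptotic variance of the Kaplan–Meier mean. Let $L$ bound the seminorms $[\phi_j]$, and let $f_0$ bound the covariate densities from below near zero. Our results are expressed through

$$\sigma_n=\Bigl(\frac{V}{nf_0}\Bigr)^{1/2},\qquad \rho_n(\lambda)=A^{1/2}L^{1-r}(\sigma_n\lambda)^r .$$

## 3 Estimation procedures

Fix a small $\eta\in(0,1/20]$, and put $\bar s=n^{(2p-1)/(4p+2)}$.

### 3.1 Estimating the effects

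Let $K\asymp n^{1/(2p+1)}$ be a power of two. Let $\mathcal S$ be the space of piecewise polynomials of degree at most $k+1$ on the uniform partition of $[-1,1]$ with mesh $1/K$. Write $\Pi$ for the orthogonal projection on $\mathcal S$, and $\mathcal S^\circ$ for the subspace of functions with integral zero. Every $g_j^\circ$ will belong to

$$\mathcal G=\Bigl\{x\phi-\tfrac12\textstyle\int x\phi:\ [\phi]\le L,\ \|x\phi\|_\infty\le2\tau\Bigr\}.$$

**Step 1** Let $\Lambda$ be the cumulative hazard of $C$ and $W=e^\Lambda$. With the function $Q$ of Lemma 4, define

$$Z=\delta\{Y-Q(Y)\}W(Y)+Q(-\tau)+\int_{-\infty}^YW\,dQ.\tag{2}$$

Compute $\widehat Z_1,\dots,\widehat Z_n$ by replacing $\Lambda$ with $\min\{\widehat\Lambda,\Lambda_0(\tau)\}$, where $\widehat\Lambda$ is its Nelson–Aalen estimator.

**Step 2** Take a large constant $c_*$ and a small $x_1>0$. For each $j$, using only the covariates, choose a linear map $u\mapsto w=w^j(u)$ from $\mathcal S^\circ$ to $\mathbb R^n$ with the following properties for all $\|u\|=1$.

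- (W1) $\sum_iw_i=0$, $\max_i|w_i|\le c_*\|u\|_\infty$ and $n^{-1}\sum_iw_i^2\le c_*$. If $u$ is supported in $[-x_1,x_1]$, then $n^{-1}\sum_iw_i^2\le(1+\eta)/f_0$.
- (W2) For every $l\le d$ and $v\in2\mathcal G$,
$$\Bigl|\frac1n\sum_iw_iv(X_{il})-I(l=j)\langle u,v\rangle\Bigr|\le c_*K^{I(l=j)/2}K^{-p}(\|v\|+K^{-p}).$$

We take the feasible map of least Hilbert–Schmidt norm. If there is none for some $j$, all estimates are set to zero. Define $\Psi_j:\mathbb R^n\to\mathcal S^\circ$ by $\langle\Psi_jy,u\rangle=n^{-1}\sum_iw_i^j(u)y_i$.

**Step 3** Consider all $(\bar g_1,\dots,\bar g_d)\in\mathcal G^d$ with at most $\bar s$ nonzero entries, and write $\bar m_i=\sum_l\bar g_l(X_{il})$. Choose one that minimizes $\max_j\|\Psi_j(\widehat Z-\bar m)\|$, and set

$$\widehat g_j=\Pi\bar g_j+\Psi_j(\widehat Z-\bar m).$$

### 3.2 Division by $x$ and selection

**Step 4** Let $b<1$ be a power of two. Fix $\zeta\in(1/(2p),2/(2p+1))$ in the Hölder case, and $\zeta=0$ in the Sobolev case. Partition $[-1,1]$ as follows. The central cell is $[-b,b]$, and each shell $2^mb<|x|\le2^{m+1}b$, $m\ge0$, is cut into cells of length $2^{-\lfloor m\zeta\rfloor}b$. Let $\Pi_b$ project on piecewise polynomials of degree at most $k+1$ on this partition. Put

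$$D_0u(x)=\frac{\Pi_bu(x)-\Pi_bu(0)}{x},\qquad Du=D_0u-\tfrac12\int_{-1}^1D_0u .$$

The operator $D$ annihilates affine functions, and $D\widehat g_j$ estimates $\tilde\phi_j$.

**Step 5** Given a level $\lambda$, define $h$ by $Lh^{q+1}=\sigma_n\lambda$, so that $\rho_n(\lambda)=A^{1/2}Lh^q$. Choose a small $\theta>0$ and then a large integer $N$, neither depending on $n$. Take $b\in(\theta h/2,\theta h]$ and $H=2^Nb$.

Let $\mathcal U$ consist of the piecewise polynomials of degree at most $k+1$ and mesh $4^{-N}b$ that are supported in $[-2H,2H]$ and orthogonal to $1$ and $x$. Let $\Pi_{\mathcal U}$ be the projection on $\mathcal U$, and put $\|v\|_*=\|v\|_{\{|x|>H\}}+2^{-N/2}\|v\|$. Define

$$\widehat M_1=\bigl\{j:\ \|\Pi_{\mathcal U}\widehat g_j\|>(1+5\eta)\sigma_n\lambda\ \text{ or }\ \|D\widehat g_j\|_*>\eta Lh^q\bigr\},\qquad \widehat\phi_j=I(j\in\widehat M_1)\,D\widehat g_j .$$

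We use $\lambda=\sqrt{2\log(d/s)}$ for estimation and $\lambda=\sqrt{2\log d}$ for model pursuit.

## 4 Asymptotic properties

Let $\mathcal P_n$ be the set of laws in the model that satisfy (A1)–(A4). Only $d$, $s$ and $\bar s$ vary with $n$.

(A1) $C$ is independent of $(T,\boldsymbol X)$. Its cumulative hazard $\Lambda$ is continuous, and $\Lambda_0-\Lambda$ is nondecreasing on $(-\infty,\tau]$.

(A2) The conditional law of $T$ given $\boldsymbol X$ belongs to $\mathcal F$.

(A3) The conditional density of each $X_j$ given the other covariates lies in $[c_0,1/c_0]$. Its marginal density $f_j$ is at least $f_0$ on $[-x_0,x_0]$. The positive constants $c_0,f_0,x_0$ are such that some density $f$ with values in $[c_0,1/c_0]$ equals $f_0$ on $[-x_0,x_0]$.

(A4) $[\phi_j]\le L$ for all $j$, $|M_1|\le s$, and $|M_1\cup M_2|\le\bar s$.

Theorems 2 and 3 also require the following condition.

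(A5) $p\ge1$, $1\le s\le\min(d,\bar s)$, and $\log d=o(n^{1/(2p+1)})$.

Under (A1) the censoring law is unknown, but its hazard has a known upper bound. Conditions (A2) and (A3) play the role of Condition (C5) of Liu et al. (2021), and they require no smoothness of any density. The bound $\bar s$ makes the remainder in Step 3 of order $n^{-1/2}$. For $p\ge3/2$ we have $\bar s\ge n^{1/4}$, so their range $d=o(n^{1/4})$ is covered with no sparsity assumption.

**Theorem 1** *Consider the Hölder case with $p>1/2$. Let $\boldsymbol X$ be uniform on $[-1,1]^2$, and fix a censoring law satisfying (A1). There is $c>0$ with the following property. For every sequence of estimators $\widehat\phi_n$ there is one fixed law satisfying (A2), with $\mu=\beta_1=0$, $M_1=\{1\}$, $M_2=\{2\}$, $\phi_1$ even and $[\phi_1]\le L$, such that*

$$\limsup_{n\to\infty}P\bigl(\|\widehat\phi_n-\tilde\phi_1\|^2\ge c\,n^{-(2p+1)/(2p+3)}\bigr)\ge\tfrac14 .$$

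Take $p>1$ and $C>\tau$. This law then meets the smoothness and centring assumptions of Liu et al. (2021), as well as their Conditions (C1)–(C6). Hence no estimator satisfies the second conclusion of their Theorem 1, with the permitted choice $\nu=1/(2p+1)$, at all such laws. The gap is in the last step of their proof, which passes from the error of $X\widehat\phi(X)$ to the error of $\widehat\phi$.

**Theorem 2** *Suppose that (A5) holds, in either smoothness case.*

*(i) Let $d/s\to\infty$, and put*

$$R_n=s\,A\,L^{2(1-r)}\Bigl\{\frac{2V\log(d/s)}{nf_0}\Bigr\}^r .$$

*For every $\epsilon\in(0,1)$,*

$$\inf_{\widehat{\boldsymbol\phi}}\sup_{P\in\mathcal P_n}P\{\mathcal L(\widehat{\boldsymbol\phi})>(1+\epsilon)R_n\}\to0,\qquad \inf_{\widehat{\boldsymbol\phi}}\sup_{P\in\mathcal P_n}P\{\mathcal L(\widehat{\boldsymbol\phi})>(1-\epsilon)R_n\}\to1 .$$

*(ii) Suppose that $d/s$ is bounded, or that $M_1$ is known. Then some estimator has loss $O_p(sn^{-r})$ uniformly over $\mathcal P_n$. There is also $c>0$ such that, for large $n$, every estimator has loss at least $csn^{-r}$ with probability at least $1/8$ under some law in $\mathcal P_n$.*

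An oracle who knows $M_1$ therefore gains the unbounded factor $\{\log(d/s)\}^r$ whenever $d/s\to\infty$. By contrast, in the rate of Raskutti et al. (2012) for the effects $g_j$, the cost of selection is negligible throughout (A5).

Let $\mathcal P_n(\rho)$ consist of the laws in $\mathcal P_n$ with $\|\tilde\phi_j\|\ge\rho$ for all $j\in M_1$.

**Theorem 3** *Suppose that (A5) holds, $d\to\infty$ and $s\le d/2$. Put $\rho_n^*=\rho_n(\sqrt{2\log d}+\sqrt{2\log s})$. For every $\epsilon\in(0,1)$,*

$$\inf_{\widehat M_1}\sup_{P\in\mathcal P_n((1+\epsilon)\rho_n^*)}P(\widehat M_1\ne M_1)\to0,\qquad \inf_{\widehat M_1}\sup_{P\in\mathcal P_n((1-\epsilon)\rho_n^*)}P(\widehat M_1\ne M_1)\to1 .$$

*Above the threshold, $M_2$ can be recovered as well if $\min_{j\in M_2}|\beta_j|\ge c\sqrt{\log d/n}$ for a sufficiently large constant $c$.*

The squared threshold has order $(\log d/n)^r$, so detecting nonlinearity has the same exponent as estimating it. In the regular Sobolev problem of Ingster and Stepanova (2014), detection has the faster order $(\sqrt{\log d}/n)^{4p/(4p+1)}$.

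**Example 1** In the Sobolev case with $p=1$ we have $E_1=1$ and $A=2$. This is the constant in Heisenberg's inequality $\|\psi\|^2\le2\|x\psi\|\|\psi'\|$, and Gaussian functions are extremal. The theorems give

$$R_n=2sL\sigma_n\sqrt{2\log(d/s)},\qquad (\rho_n^*)^2=2L\sigma_n\bigl(\sqrt{2\log d}+\sqrt{2\log s}\bigr).$$

## 5 Concluding remarks

Under our conditions, the dependence on dimension in the bound of Liu et al. (2021) can be reduced from quadratic to logarithmic, for a given number of nonlinear effects. The dependence on sample size must be weakened, for example from $n^{-4/5}$ to $n^{-5/7}$ for Hölder smoothness two. When $d/s\to\infty$, the resulting bound cannot be improved even by a constant factor.

These conclusions concern $\phi_j$, the effect per unit of the covariate. They do not contradict the usual rates for $g_j$, and the singularity is absent if the covariate range excludes zero.

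The results have some limitations. Our procedures use the constants of the model and a search over subsets, so they establish attainability without addressing adaptation or computation. For $1/2<p<1$ we prove only the lower bound of Theorem 1. In the Hölder case, $A$ is characterized by (1) but is not evaluated in closed form.

## Appendix: Proofs

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on the fixed constants of the model. In Lemma 5 and in bounds derived from it, $c$ may also depend on $\eta$. A constant $c_\eta$ may depend on $\eta$, $\theta$ and $N$. Stochastic orders are uniform over $\mathcal P_n$, and $\mathbb P_n$ is the empirical measure.

We use the standard approximation of $\phi$ on an interval $I$ by a polynomial of degree at most $k$. Its $L_2$ error is $\lesssim|I|^{p+1/2}[\phi]$ in the Hölder case and $\lesssim|I|^p\|\phi^{(p)}\|_I$ in the Sobolev case. Also, if $\phi(x)=Lh^{q-1/2}\psi(x/h)$, then on corresponding domains

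$$[\phi]=L[\psi],\qquad\|\phi\|=Lh^q\|\psi\|,\qquad\|x\phi-Lh^{q+1/2}a\|=Lh^{q+1}\|x\psi-a\|.\tag{3}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. Put $\chi_R(x)=\chi(x/R)$.

**Lemma 1** *Let $R\ge1$, and suppose that $[\psi]\le1$ and $\|x\psi-a\|\le1$ on $[-2R,2R]$. Then $|a|+\|\psi\|_{[-2R,2R]}\lesssim1$. The function $\psi_R=\chi_R\psi+a(1-\chi_R)/x$ satisfies, on $\mathbb R$,*

$$[\psi_R]\le1+cR^{-\alpha},\qquad x\psi_R-a=\chi_R(x\psi-a).$$

*Proof* On $[-1,1]$, $\psi$ is within bounded distance of a polynomial $P$ of degree at most $k$. The polynomial $xP-a$ then has bounded norm, so $a$ and the coefficients of $P$ are bounded. For $|x|>1$ we have $|\psi|\le|x\psi-a|+|a|/|x|$. This proves the first claim.

Interpolation on unit intervals now bounds $\psi,\dots,\psi^{(k)}$ on $[-2R,2R]$, in supremum norm in the Hölder case and in $L_2$ in the Sobolev case. Since $0\le\chi_R\le1$, Leibniz's rule gives $[\chi_R\psi]\le1+cR^{-\alpha}$. By scaling, $[(1-\chi_R)/x]\lesssim R^{-p-1/2}$. The last identity is immediate. □

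**Proof of Proposition 1.** Positivity is clear, and Lemma 1 gives finiteness.

In the Sobolev case, let $\psi$ be admissible in (1), and let $\Phi$ be its unitary Fourier transform. The transform of the constant $a$ is supported at zero. Hence $\Phi$ lies in $H^1$ on each open half-line, and $\int_{y\ne0}|\Phi'|^2=\|x\psi-a\|^2$. Apply the variational characterization of $E_p$ to the even extension of each half of $\Phi$. Adding the two inequalities gives

$$E_p\|\psi\|^2\le\|x\psi-a\|^2+\|\psi^{(p)}\|^2 .$$

Replacing $\psi$ by $t^{-1/2}\psi(\cdot/t)$ yields

$$E_p\|\psi\|^2\le\min_{t>0}\bigl\{t^2\|x\psi-a\|^2+t^{-2p}\|\psi^{(p)}\|^2\bigr\}\le(p+1)p^{-p/(p+1)} .$$

The first inequality is an equality when $a=0$ and $\Phi$ is the ground state, which is real and even. Equality persists under dilations and scalar multiples. These can make both norms in the braces equal to one, and then the second inequality is an equality too. □

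**Lemma 2** *There is $R_0=R_0(\eta)$ with the following property. Let $[\phi]\le L$ on $[-1,1]$, $z>0$ and $R_0(z/L)^{1/(q+1)}\le H\le1/2$. If $\|x\phi-a-a'x\|_{[-2H,2H]}\le z$ for some $a,a'$, then*

$$\|\phi\|\le(1+\eta)A^{1/2}L^{1-r}z^r+2\|\phi\|_{\{|x|>H\}} .$$

*Proof* By (3) we may rescale so that $L=z=1$ and $H=R\ge R_0$. Put $\psi=\phi-a'$. Lemma 1 and (1) give

$$\|\psi\|_{[-R,R]}\le\|\psi_R\|\le(1+cR^{-\alpha})A^{1/2}.$$

On $I=\{R<|x|\le2R\}$ we have $\|\psi\|_I\le R^{-1}+|a|R^{-1/2}\lesssim R^{-1/2}$. Since $I$ and $[-R,R]$ have equal measure,

$$\|a'\|_{[-R,R]}=\|a'\|_I\le\|\phi\|_I+cR^{-1/2}.$$

The triangle inequality completes the proof. □

**Lemma 3** *If $[\phi]\le L$ and $b\le H\le1$, then*

$$\|D(x\phi)-\tilde\phi\|\lesssim b^q,\qquad\|D\|_{\rm HS}\lesssim b^{-1},\qquad\|Du\|_{\{|x|>H\}}\lesssim(bH)^{-1/2}\|u\| .$$

*Proof* For a cell $I$, let $\bar x_I=\sup_I|x|$. Equivalence of norms on polynomials gives

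$$|\Pi_bu(0)|\lesssim b^{-1/2}\|\Pi_bu\|_{[-b,b]},\qquad\|D_0u\|_{[-b,b]}\lesssim b^{-1}\|\Pi_bu\|_{[-b,b]} .$$

On every other cell $|x|\ge\bar x_I/2$, and $\int_{|x|>b}x^{-2}dx\le2/b$. Therefore

$$\|D_0u\|^2\lesssim\sum_I\bar x_I^{-2}\|\Pi_bu\|_I^2.\tag{4}$$

It follows that $\|D\|_{\rm HS}^2\lesssim\sum_I\bar x_I^{-2}\lesssim b^{-2}\sum_{m\ge0}2^{m(\zeta-1)}\lesssim b^{-2}$.

Let $P$ be the cellwise approximation of $\phi$ of degree at most $k$. Then $\|\phi-P\|\lesssim b^q$. In the Hölder case this holds because shell $m$ contributes $\lesssim b^{2p+1}2^{m(1-2p\zeta)}$ to the squared error, and $2p\zeta>1$. We have $D_0(xP)=P$, and (4) gives $\|D_0(xv)\|\lesssim\|v\|$. Taking $v=\phi-P$ and centring proves the first bound.

Finally, $\|D_0u\|_{\{|x|>H\}}\lesssim\{H^{-1}+(bH)^{-1/2}\}\|u\|$. Since $1/x$ integrates to zero over $b<|x|\le1$, the Cauchy–Schwarz inequality gives $|\int D_0u|\lesssim b^{-1/2}\|u\|$. These two estimates prove the third bound. □

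**Lemma 4** *(i) There is a Lipschitz function $Q$, constant on $(-\infty,-\tau]$, with the following property. Under (A1) and (A2), the variable (2) is uniformly bounded, $E(Z\mid\boldsymbol X)=E(T\mid\boldsymbol X)$, and $\mathrm{Var}(Z\mid\boldsymbol X)\le(1+\eta)V$. Moreover, $E\sum_i(\widehat Z_i-Z_i)^2=O(1)$.*

*(ii) There are $F\in\mathcal F$ and a bounded function $\ell$ such that, for small $|t|$, the law $(1+t\ell)F$ belongs to $\mathcal F$ and has mean $E_FT+t$. If $T\sim F$ and $C$ is independent of $T$ with cumulative hazard $\Lambda_0$, then $B=E\{\ell(T)\mid Y,\delta\}$ satisfies $0<EB^2\le1/\{(1-\eta)V\}$.*

*Proof* (i) The process $I(C\ge t)W(t)$ has mean one and covariance $W(t\wedge t')-1$. Given $T$, the variable $Z-Q(-\tau)$ is the integral of this process against the measure $dQ$ on $(-\infty,T]$ plus an atom $T-Q(T)$ at $T$. This measure gives mass $T-Q(t)$ to $[t,T]$. Hence $E(Z\mid T,\boldsymbol X)=T$ and, for any constant $a$,

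$$E\{(Z-a)^2\mid T,\boldsymbol X\}=(T-a)^2+\int_{-\infty}^T\{T-Q(t)\}^2dW(t).$$

By (A1), $dW\le dW_0$. Let $J(F;a,Q)$ be the mean under $F$ of the right side with $W_0$ in place of $W$. Its infimum over $(a,Q)$ is $\sigma^2(F)$, because Lipschitz functions approximate $E_F(T\mid T>t)$ in $L_2(dW_0)$.

The function $J$ is convex and continuous in $(a,Q)$ for the supremum norm. It is affine and weakly continuous in $F$, and $\mathcal F$ is convex and weakly compact. The minimax theorem of Sion (1958) gives $\inf_{a,Q}\sup_FJ=V$, which yields the required $Q$.

For the last claim, note that $|\widehat Z_i-Z_i|\le c_\eta\sup_{t\le Y_i}|\widehat\Lambda(t)-\Lambda(t)|$. Let $\mathsf R(t)=\sum_iI(Y_i\ge t)$. The process $\widehat\Lambda-\Lambda$, stopped at the largest observation, is a martingale with predictable variation $\int I(\mathsf R>0)\mathsf R^{-1}d\Lambda$. The order statistics $Y_{(i)}$ are stopping times, so Doob's inequality gives

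$$\sum_iE\sup_{t\le Y_{(i)}}|\widehat\Lambda-\Lambda|^2\le4E\int_{\{\mathsf R>0\}}\frac{\sum_iI(Y_{(i)}\ge t)}{\mathsf R(t)}\,d\Lambda(t)\le4\Lambda_0(\tau).$$

(ii) The function $\sigma^2$ is concave, being an infimum of affine functions. Mix a near maximizer with the uniform law. This gives $F$ with $\sigma^2(F)\ge(1-\eta)V$ and density bounded away from $c_1$ and $c_2$.

Let $U_t=E_F\{T\mid T\wedge t,I(T\le t)\}-E_FT$ and $\kappa(t)=EU_t^2$. Define the bounded function of $T$

$$\ell_0=\int_{-\infty}^\tau W_0\,dU=U_\tau+\int_{-\infty}^\tau(U_\tau-U_t)\,dW_0(t).$$

Since $U$ is a martingale, $E\ell_0=0$ and $E(T\ell_0)=\int W_0\,d\kappa=\sigma^2(F)$. Also $E(\ell_0\mid Y,\delta)=\int_{-\infty}^{C\wedge\tau}W_0\,dU$, whose second moment is $\int W_0^2P(C\ge t)\,d\kappa=\sigma^2(F)$. Take $\ell=\ell_0/\sigma^2(F)$. □

**Lemma 5** *Assume (A5), and let $c_*$ be large and $x_1$ small. There is an event $\mathcal E$, determined by the covariates, with $P(\mathcal E)\to1$, on which Step 2 is feasible and*

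$$\widehat g_j=\Pi g_j^\circ+\xi_j+\upsilon_j,\qquad\max_j\|\upsilon_j\|=O_p(n^{-1/2}).$$

*Given covariates in $\mathcal E$, for every linear map $J$ from $\mathcal S^\circ$ to a Hilbert space and every $t>0$,*

$$P\bigl\{\|J\xi_j\|>cn^{-1/2}(\|J\|_{\rm HS}+t\|J\|_{\rm op})\bigr\}\le e^{-t^2}.\tag{5}$$

*For every unit $u\in\mathcal S^\circ$ supported in $[-x_1,x_1]$, likewise,*

$$P(\langle\xi_j,u\rangle>\sigma_nt)\le\exp\Bigl\{-\frac{t^2}{2(1+\eta)^2+ct\|u\|_\infty n^{-1/2}}\Bigr\}.\tag{6}$$

*Proof* By (A2) and (A3), each $g_j$ has oscillation at most $2\tau$. As $g_j(0)=0$, we have $g_j^\circ\in\mathcal G$. The polynomial argument of Lemma 1 shows that $\mathcal G$ is bounded in the full Hölder or Sobolev norm. Its $\epsilon$-entropy in supremum norm is therefore $\lesssim\epsilon^{-1/p}$ (Birman and Solomjak 1967; van der Vaart and Wellner 1996, Theorem 2.7.1). Polynomial approximation also gives, for $v\in2\mathcal G$,

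$$\|v-\Pi v\|\lesssim K^{-p},\qquad\|v\|_\infty\lesssim K^{1/2}(\|v\|+K^{-p}).$$

*Feasible weights.* Fix $j$ and a unit $u\in\mathcal S^\circ$, so that $\|u\|_\infty\lesssim K^{1/2}$. Let $\boldsymbol X_{-j}$ denote the other covariates, and $f_j(\cdot\mid\boldsymbol X_{-j})$ the conditional density of $X_j$. Put

$$u_1=E\{u(X_j)/f_j(X_j)\mid\boldsymbol X_{-j}\},\qquad u_2(x)=f_j(x)E(u_1\mid X_j=x),$$

$$w^*=\frac{u(X_j)}{f_j(X_j)}-u_1+\frac{u_2(X_j)}{f_j(X_j\mid\boldsymbol X_{-j})}.$$

The function $w^*$ is linear in $u$. Since $\int u_2=Eu_1=\int u=0$, direct calculation gives

$$E(w^*\mid\boldsymbol X_{-j})=0,\qquad E\{w^*v(X_j)\}=\langle u,v\rangle,\qquad|w^*-(u/f_j)(X_j)|\lesssim\textstyle\int|u|.\tag{7}$$

We show that $w_i=w^*(\boldsymbol X_i)-\mathbb P_nw^*$ is feasible with probability tending to one.

Apply Bernstein's inequality to the entries of the Gram matrix on each cell. This gives $\mathbb P_n(u/f_j)^2\le(1+\eta/2)\int u^2/f_j$ for all $j$ and $u$, except with probability $\lesssim dK\exp(-cn/K)\to0$. For $u$ supported in $[-x_1,x_1]$ we have $\int|u|\le\sqrt{2x_1}$. Together with (7), this proves (W1) for small $x_1\le x_0$.

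For (W2) we use two published inequalities. Consider a class of functions bounded by $M$, with second moments less than $\varsigma^2$ and bracketing integral $\mathcal J=\int_0^\varsigma\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$. Lemma 3.4.2 of van der Vaart and Wellner (1996) and Talagrand's inequality (Massart 2000) give, with probability at least $1-e^{-x}$,

$$\sup|\mathbb P_n-P|\lesssim\frac{\mathcal J}{\sqrt n}+\frac{\mathcal J^2M}{\varsigma^2n}+\varsigma\sqrt{\frac xn}+\frac{Mx}n .$$

Apply this to $\{w^*v(X_l):v\in2\mathcal G,\ \|v\|\le t\}$, where $t\ge K^{-p}$. We may take $M\asymp Kt$ and $\varsigma\asymp K^{I(l=j)/2}t$. For $l\ne j$ this uses $E(w^{*2}\mid\boldsymbol X_{-j})\lesssim1$. The entropy bound gives $\mathcal J\lesssim\varsigma+\varsigma^{1-1/(2p)}\lesssim K^{1/2}\varsigma$. With $x$ a large multiple of $K$, the supremum is

$$\lesssim\varsigma K^{-p}+K^{1-2p}t\lesssim\varsigma K^{-p},$$

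because $p\ge1$. Now take a union bound over $j$, $l$, dyadic $t$, and a $1/2$-net of the unit sphere of $\mathcal S^\circ$. There are $e^{O(K)}$ such choices, and linearity extends the bound from the net to the sphere. By (7), this proves (W2) for the uncentred weights.

The same inequality gives $|\mathbb P_nw^*|\lesssim K^{-p}$ and $|\mathbb P_nv(X_l)|\lesssim\|v\|+K^{-p}$ uniformly. Centring therefore preserves (W2). Let $\mathcal E$ be the event that Step 2 is feasible for all $j$.

*Noise.* Let $m_i=E(T_i\mid\boldsymbol X_i)$ and $\xi_j=\Psi_j(Z-m)$. Given the covariates, the $Z_i-m_i$ are independent, centred and bounded. Lemma 4, (W1) and Bernstein's inequality give (6). Hoeffding's lemma gives $E\exp\langle\xi_j,u\rangle\le\exp(c\|u\|^2/n)$. For vectors with this property, (5) is the quadratic form inequality of Hsu et al. (2012).

In particular $\max_j\|\xi_j\|=O_p(\sqrt{K/n})=O_p(K^{-p})$. By (W1), Lemma 4 and the Cauchy–Schwarz inequality, $\max_j\|\Psi_j(\widehat Z-Z)\|=O_p(n^{-1/2})$.

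*Remainder.* Put $\Delta_l=g_l^\circ-\bar g_l$ and $\Theta=\max_l\|\Delta_l\|$. At most $2\bar s\lesssim K^{p-1/2}$ of the $\Delta_l$ are nonzero, and $\Psi_j$ annihilates constants. Summing (W2) over $l$ gives

$$\|\Psi_j(m-\bar m)-\Pi\Delta_j\|\lesssim(\bar s+K^{1/2})K^{-p}(\Theta+K^{-p})\lesssim K^{-1/2}(\Theta+K^{-p}).\tag{8}$$

The true effects compete in Step 3, so

$$\max_j\|\Psi_j(m-\bar m)\|\le2\max_j\|\Psi_j(\widehat Z-m)\|=O_p(K^{-p}).$$

Thus $\Theta\le O_p(K^{-p})+cK^{-1/2}\Theta$, and $\Theta=O_p(K^{-p})$. The remainder is

$$\upsilon_j=\Psi_j(\widehat Z-Z)+\Psi_j(m-\bar m)-\Pi\Delta_j .$$

By (8), it is $O_p(n^{-1/2}+K^{-p-1/2})=O_p(n^{-1/2})$ uniformly in $j$. □

Whenever $b$ is at least a fixed multiple of $n^{-1/(2q+2)}$, our choice of $\zeta$ gives $Kb^{1+\zeta}\to\infty$. For large $n$, the spaces in Steps 4 and 5 are then contained in $\mathcal S$. Consequently $D\Pi g_j^\circ=Dg_j$ and $\Pi_{\mathcal U}\Pi g_j^\circ=\Pi_{\mathcal U}g_j$.

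**Lemma 6** *Assume (A5), $\lambda\to\infty$ and $\lambda^2\le2\log d$. Let $\mathcal E'=\mathcal E\cap\{\max_j\|\upsilon_j\|\le\sigma_n\lambda^{1/2}\}$, so that $P(\mathcal E')\to1$. For suitable $\theta,N$ and all large $n$, there are events $\mathcal A_j(t)$, $0<t\le2\lambda$, such that, given covariates in $\mathcal E$,*

$$P\{\mathcal A_j(t)^c\}\le c_\eta\exp\{-(1-5\eta)t^2/2\}.\tag{9}$$

*On $\mathcal E'\cap\mathcal A_j(t)$ the following statements hold.*

*(i) If $j\notin M_1$ and $t\le(1+4\eta)\lambda$, then $j\notin\widehat M_1$.*

*(ii) If $j\notin\widehat M_1$, then $\|\tilde\phi_j\|\le(1+c'\eta)\rho_n(\lambda+t)$, where $c'$ depends only on $A$.*

*Proof* On $[-2H,2H]$, approximate $\phi_j$ by polynomials of degree at most $k$ with mesh $4^{-N}b$, and multiply by $x$. The resulting error for $g_j$ is $\lesssim2^{3N/2}4^{-Np}b^{q+1}\le b^{q+1}$. Choose $\theta$, independently of $N$, so that this error is at most $\eta\sigma_n\lambda$. By Lemma 3 we may also require

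$$\|Dg_j-\tilde\phi_j\|\le\eta Lh^q/3.\tag{10}$$

Define

$$\mathcal A_j(t)=\{\|\Pi_{\mathcal U}\xi_j\|\le\sigma_nt\}\cap\{\|D\xi_j\|_*\le\eta Lh^q/3\}.$$

By (5) and Lemma 3, except with probability $2e^{-4\lambda^2}$,

$$\|D\xi_j\|_*\lesssim n^{-1/2}b^{-1}(1+2^{-N/2}\lambda)\lesssim\theta^{-1}Lh^q(\lambda^{-1}+2^{-N/2}).$$

Choose $N$ so that this is at most $\eta Lh^q/3$ for large $n$, and so that $H\ge2R_0h$.

The dimension of $\mathcal U$ does not depend on $n$, and $H\to0$. Unit vectors $u\in\mathcal U$ satisfy $\lambda n^{-1/2}\|u\|_\infty\le c_\eta h^{q+1/2}\to0$. Applying (6) on an $\eta$-net of the unit sphere of $\mathcal U$ now proves (9).

On $\mathcal E'$ we have $\|\upsilon_j\|\le\eta\sigma_n\lambda$ and $\|D\upsilon_j\|_*\le\eta Lh^q/3$ for large $n$. If $j\notin M_1$, then $\Pi_{\mathcal U}g_j=0$ and $Dg_j=0$. This gives (i).

If $j\notin\widehat M_1$, then $\|\Pi_{\mathcal U}g_j\|\le\sigma_n\{(1+6\eta)\lambda+t\}$. So on $[-2H,2H]$ the function $x\tilde\phi_j$ is within

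$$z=\sigma_n\{(1+7\eta)\lambda+t\}\le4\sigma_n\lambda$$

of an affine function. By (10), also $\|\tilde\phi_j\|_{\{|x|>H\}}\le2\eta Lh^q$. Since $(z/L)^{1/(q+1)}\le2h$, Lemma 2 applies and gives (ii). □

The next lemma reduces the sharp lower bounds to a problem with independent coordinates.

**Lemma 7** *Assume (A5), $\lambda\to\infty$ and $\lambda^2\le8\log d$. For large $n$ there is $\phi$ with $\|\tilde\phi\|^2\ge(1-4\eta)\rho_n^2(\lambda)$ and, for every index set $S$ of size $s$, a law $P_S\in\mathcal P_n$ with $\phi_j=I(j\in S)\phi$. Uniformly in $S$, the law of the sample is within $o(1)$ in total variation of a law $P_S'$ with the following properties.*

*(i) The law of $\mathcal Y=(Y_i,\delta_i)_{i\le n}$ does not depend on $S$. Given $\mathcal Y$, the $d$ covariate columns are independent, with a common law $\pi_1$ for $j\in S$ and a common law $\pi_0$ for $j\notin S$.*

*(ii) Let $\Gamma=\log(d\pi_1/d\pi_0)$. There is a deterministic $\gamma\asymp\lambda$, with $\gamma^2\le(1-\eta)\lambda^2$, such that for each real $t$*

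$$\gamma^{-2}\log\int e^{t\Gamma}d\pi_0\to t(t-1)/2,\tag{11}$$

*uniformly over $\mathcal Y$ in a set of probability tending to one.*

*Proof* Apply Lemma 1, with large $R$, to a near maximizer in (1), and multiply the result by $1-\eta$. We obtain $\psi$ with $[\psi]\le1$ and $\|\psi\|^2\ge(1-3\eta)A$. For some $a$, the function $u=x\psi-a$ is continuous and compactly supported, with $0<\|u\|\le1-\eta$.

Let $Lh^{q+1}=\sigma_n\lambda$, and put $\phi(x)=Lh^{q-1/2}\psi(x/h)$ on $[-1,1]$. The tails $a/x$ of $\psi$ are odd, so $\int\phi=O(h^{q+1/2})$. By (3), $\|\tilde\phi\|^2\sim L^2h^{2q}\|\psi\|^2$, which gives the stated norm bound.

Let the covariates be independent with the density $f$ of (A3), and let $C$ have cumulative hazard $\Lambda_0$. Put $\bar u(x)=x\phi(x)-E\{X_1\phi(X_1)\}$. This is the centred version of $Lh^{q+1/2}u(x/h)$, so

$$v_n:=E\bar u^2(X_1)\le f_0\|u\|^2\sigma_n^2\lambda^2,$$

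with asymptotic equality. Since $\sigma_n\lambda\lesssim K^{-p}$ and $q\ge p$,

$$s\|\bar u\|_\infty=O(sh^{q+1/2})=O(K^{-1/2+p/(2q+2)})\to0.\tag{12}$$

Take $F$, $\ell$ and $B$ from Lemma 4(ii). Given $\boldsymbol X$, let $T$ have law $\{1+\ell\sum_{j\in S}\bar u(X_j)\}F$. By (12), this defines $P_S\in\mathcal P_n$.

Relative to the law with $S=\emptyset$, one observation has density $1+B\sum_{j\in S}\bar u(X_j)$. Define $P_S'$ by using the density $\prod_{j\in S}\{1+B\bar u(X_j)\}$ for each observation instead. Both densities tend to one uniformly. By independence, their squared $L_2$ distance is

$$E\{(1+B^2v_n)^s-1-sB^2v_n\}=O(s^2v_n^2).$$

The squared Hellinger distance between the samples is therefore $O(s^2\lambda^4/n)$, which tends to zero by (A5).

Property (i) follows from the product form, with $\Gamma=\sum_i\log\{1+B_i\bar u(X_{ij})\}$. Since $\|\bar u\|_\infty\to0$, a Taylor expansion gives

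$$\log\int e^{t\Gamma}d\pi_0=\{t(t-1)/2+o(1)\}\,v_n\sum_iB_i^2 .$$

Restrict to the event $|\mathbb P_nB^2-EB^2|\le n^{-1/4}$, and take $\gamma^2=nv_nEB^2$. Lemma 4(ii) gives $\gamma^2\le(1-\eta)\lambda^2$. □

By (11) and the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), $\Gamma/\gamma^2$ satisfies a large deviation principle with speed $\gamma^2$. Its rate function is

$$(x+\tfrac12)^2/2\ \text{ under }\pi_0,\qquad(x-\tfrac12)^2/2\ \text{ under }\pi_1.\tag{13}$$

This holds along every sequence of values of $\mathcal Y$ from the sets in Lemma 7(ii). We write $\Gamma_j$ for $\Gamma$ evaluated at column $j$.

**Proof of Theorem 1.** Take a smooth, even, nonzero $\psi$ with integral zero, supported in $\{1<|x|<2\}$. Put $h_m=4^{-m}$. For signs $\omega=(\omega_m)_{m\ge1}$ and a small $a>0$, define

$$\phi_1(x)=a\sum_{m\ge1}\omega_mh_m^p\psi(x/h_m),\qquad\phi_2\equiv a .$$

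The summands have disjoint supports, so $[\phi_1]\le2a[\psi]\le L$. Also $\beta_1=0$. Given $\boldsymbol X$, let $T$ have density

$$\frac1{2\tau}\Bigl\{1+\frac{3t}{\tau^2}\sum_jg_j(X_j)\Bigr\},\qquad|t|\le\tau.\tag{14}$$

Its mean is $\sum_jg_j(X_j)$, and (A2) holds for small $a$.

Changing $\omega_m$ changes the law of one observation by $\lesssim a^2h_m^{2p+3}$ in squared Hellinger distance, since censoring cannot increase this distance. For $n_m=\lceil h_m^{-(2p+3)}\rceil$ and small $a$, the two sample laws are within $1/2$ in total variation. The two functions $\phi_1$ are at distance $2a\|\psi\|h_m^{p+1/2}$.

Hence, averaged over independent uniform signs, the probability of

$$\|\widehat\phi_{n_m}-\phi_1\|^2\ge a^2\|\psi\|^2n_m^{-r}$$

is at least $1/4$ for every $m$. By the reverse Fatou lemma, some fixed $\omega$ makes the upper limit of these probabilities at least $1/4$. □

**Proof of Theorem 2.** (i) Let $\lambda=\sqrt{2\log(d/s)}$ and $\rho=\rho_n(\lambda)$, so that $R_n=s\rho^2$.

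*Upper bound.* Use the estimator of Step 5, with $2\eta^2\le A$. Condition on covariates in $\mathcal E$, and put $\Upsilon_j=\|D\xi_j\|+\|D\|_{\rm op}\sigma_n\lambda^{1/2}$. By (5) and Lemma 3, every fixed moment of $\Upsilon_j/\rho$ tends to zero, uniformly in $j$. The following bounds on the error hold on $\mathcal E'$.

For $j\notin M_1$, the error is at most $\Upsilon_j$, and it vanishes on $\mathcal A_j((1+4\eta)\lambda)$. Since $(1-5\eta)(1+4\eta)^2\ge1+\eta$, this event fails with probability at most $c_\eta(s/d)^{1+\eta}$. By Hölder's inequality, the squared error is bounded by a variable with mean $o(\rho^2s/d)$.

For $j\in M_1$ there are three cases.

- If $j$ is selected, (10) bounds the error by $\eta Lh^q+\Upsilon_j$.
- If $j$ is not selected and $\mathcal A_j(\eta\lambda)$ holds, Lemma 6 bounds it by $(1+c'\eta)(1+\eta)\rho$.
- Otherwise $\|D\widehat g_j\|\le2^{N/2}\eta Lh^q$, so the error is at most $c_\eta\rho+\Upsilon_j$. By (9), this case has probability $o(1)$.

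Summing over $j$, the loss is at most $(1+c'\eta)^2(1+\eta)^2s\rho^2$ plus a nonnegative variable with mean $o(s\rho^2)$. Markov's inequality and a small $\eta$ give the first limit.

*Lower bound.* Apply Lemma 7 and put $\varrho=\|\tilde\phi\|$. Form $s$ disjoint blocks of $d_0=\lfloor d/s\rfloor$ indices. Choose $S$ by drawing one index uniformly from each block, independently. It suffices to work under $P_S'$.

Suppose that the loss on a block is less than $(1-\eta)\varrho^2$. Then $\sum_l\|\widehat\phi_l\|^2\le4\varrho^2$ on that block, and its true index $j$ satisfies $\|\widehat\phi_j\|>\eta\varrho/2$. So the true index belongs to a list, computed from the data, of at most $16/\eta^2$ indices.

Condition on $\mathcal Y$ and on the other blocks. On $\{\Gamma_j\le x\}$, change the law of the true column from $\pi_1$ to $\pi_0$. The probability that the list contains the true index is then at most

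$$\pi_1(\Gamma>x)+16e^x/(\eta^2d_0).$$

Take $x=(1-\eta/2)\log d_0$. We have $\gamma^2/2\le(1-\eta)\log(d/s)$, so both terms tend to zero by (13). Hence all but $o_p(s)$ blocks have loss at least $(1-\eta)(1-4\eta)\rho^2$. A small $\eta$ gives the second limit.

(ii) Take $b\asymp n^{-1/(2q+2)}$. Lemmas 3 and 5 give

$$\|D\widehat g_j-\tilde\phi_j\|^2\lesssim b^{2q}+\|D\xi_j\|^2+b^{-2}\max_l\|\upsilon_l\|^2,$$

and $\|D\xi_j\|^2$ has conditional mean $O(n^{-r})$. Use $D\widehat g_j$ for all $j$ if $d/s$ is bounded. If $M_1$ is known, use it for $j\in M_1$ and use zero elsewhere. In both cases the loss is $O_p(sn^{-r})$.

For the lower bound, take $\psi$ from the proof of Theorem 1 and $h=n^{-1/(2q+2)}$. Put $\phi_j=\pm ah^{q-1/2}\psi(\cdot/h)$ for $j\le s$, with independent uniform signs, and $\phi_j=0$ for $j>s$. Use independent covariates with density $f$, and the conditional density (14). The calculation in (12) shows that these laws belong to $\mathcal P_n$ for small $a$ and large $n$.

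As in the proof of Theorem 1, each of the first $s$ components has squared error at least $a^2\|\psi\|^2n^{-r}$ with average probability at least $1/4$. At least $s/8$ of them therefore do so with average probability at least $1/8$. □

**Proof of Theorem 3.** *Upper bound.* Use Step 5 with $\lambda=\sqrt{2\log d}$. By (9) and Lemma 6(i), the probability that $\mathcal E'$ holds and some $j\notin M_1$ is selected is at most $c_\eta d^{-\eta}$.

Put $t=(1+4\eta)\sqrt{2\log s}+\eta\lambda$. By (9), $sP\{\mathcal A_j(t)^c\}\to0$ uniformly in $j$. So, with probability tending to one, every unselected $j\in M_1$ satisfies

$$\|\tilde\phi_j\|\le(1+c'\eta)(1+4\eta)\rho_n^* .$$

For small $\eta$, no such index exists under $\mathcal P_n((1+\epsilon)\rho_n^*)$.

For the linear effects, put $\widehat\beta_j=\frac32\langle\widehat g_j,x\rangle$. By Lemma 5, $\max_{j\notin M_1}|\widehat\beta_j-\beta_j|\lesssim\sqrt{\log d/n}$ with probability tending to one. Thresholding these estimates recovers $M_2$.

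*Lower bound.* Apply Lemma 7 with $\lambda=\sqrt{2\log d}+\sqrt{2\log s}$ and $1-4\eta\ge(1-\epsilon)^2$. Let $S$ be uniform among the sets of size $s$. Under $P_S'$, the rule most likely to recover $S$ selects the $s$ largest $\Gamma_j$. We show that this rule fails with probability tending to one.

Pass to a subsequence on which $\sqrt{2\log d}/\gamma\to a_0>0$ and $\sqrt{2\log s}/\gamma\to a_1\ge0$. Since $a_0+a_1>1$, we can choose $x>-1/2$, $x\ne1/2$, with

$$\tfrac12-a_1<x<a_0-\tfrac12 .$$

By (13), $(d-s)\,\pi_0(\Gamma>x\gamma^2)\to\infty$. If $x<1/2$, then also $s\,\pi_1(\Gamma<x\gamma^2)\to\infty$. If $x>1/2$, then $\pi_1(\Gamma<x\gamma^2)\to1$. The columns are conditionally independent, so with probability tending to one

$$\max_{j\notin S}\Gamma_j>x\gamma^2>\min_{j\in S}\Gamma_j .$$

On this event the optimal rule fails. Every subsequence has a further subsequence of this kind, which completes the proof. □
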